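# On the conditioning of matrices with prescribed eigenvalues and prescribed minimal residual convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenbaum, Pták and Strakoš proved that the minimal residual method can follow any nonincreasing convergence curve, whatever the nonzero eigenvalues $\lambda_1,\dots,\lambda_n$ of the matrix. We determine how ill-conditioned a complex matrix has to be for this to hold. For every spectrum, the least condition number that allows all curves is, up to absolute constants, $\max_i|\lambda_i|\,\sup_{p\ge1}|\sum_i\lambda_i^{-p}|^{1/p}$. If only $k$ steps are prescribed, with relative residuals at least $2^{k-n}$, the same formula holds with the sums divided by $n-k$. For eigenvalues in a fixed annulus, the condition number is therefore $O(n)$ for a whole curve, and bounded for such partial curves when $k\le(1-\varepsilon)n$. Under nondegeneracy assumptions, the Ritz values and Ritz singular values of these steps can also be prescribed with a bounded condition number. Finally, given a lower bound on the smallest singular value, we locate asymptotically the step at which the eigenvalues begin to force convergence.

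**Keywords:** GMRES, Ritz singular values, prescribed convergence, condition number

**AMS subject classification:** 65F10, 15A29

## 1. Introduction

This paper concerns what the eigenvalues and the extreme singular values of a matrix, taken together, say about the minimal residual method (MR, or GMRES) and the orthogonal residual method (OR, or FOM).

Taken separately they say very little. Every MR convergence curve is produced by a unitary matrix [9], and the singular values can be chosen freely; see [6]. The spectrum is then not at our disposal. Greenbaum, Pták and Strakoš [8] proved that every curve is also produced by a matrix with any given nonzero eigenvalues. All such matrices are parametrized in [1], and the Ritz values can be prescribed as well [5].

These latter constructions go through a companion matrix and give no useful control of the singular values. The examples of order 21 computed in [3, section 3.1] are already highly ill-conditioned. Restrictions on the curves have been studied for structured matrices [4], but to our knowledge the conditioning needed in the theorem of [8] has not been determined.

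The question is suggested by the work of Sadok [13]. He expressed the convergence of both methods through the Ritz singular values, and observed that all of them except the smallest lie between the extreme singular values of the matrix. One may therefore hope that a well-conditioned matrix with a good spectrum cannot converge in an arbitrary way. We obtain the following answers.

- For every spectrum we find, up to absolute constants, the extreme singular values needed to allow all curves (theorem 1). If all eigenvalues equal 1, a condition number of order $n$ is necessary and sufficient.
- We do the same for the first $k$ steps of curves that stay above $2^{k-n}$ (theorem 2). If all eigenvalues equal 1, the answer is of order $n/(n-k)$.
- A well-conditioned Hessenberg matrix with at most $(1-\varepsilon)n$ columns, whose subdiagonal product is at worst exponentially small, is an Arnoldi matrix of a matrix with bounded condition number and any spectrum in a fixed annulus (theorem 3).
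- For eigenvalues in a fixed annulus with a limiting distribution, and a fixed lower bound on the smallest singular value, there is an explicit threshold $t^*n$. Before it, every curve above an exponentially small level is possible. After it, the residual is exponentially small for every right-hand side (theorem 4 and corollary 1).

Section 2 fixes the definitions, and section 3 develops the tools. Section 4 treats the optimal condition number, section 5 the Ritz singular values, and section 6 the threshold.

All matrices are complex and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_1\ge\dots\ge\sigma_n$ for the singular values of $A$, and $\kappa(A)=\sigma_1/\sigma_n$. The space of polynomials of degree at most $j$ is $\mathcal P_j$.

## 2. Definitions and preliminaries

Let $A\in\mathbb C^{n\times n}$ be nonsingular. We solve $Ax=b$ from $x_0=0$ and put $\mathcal K_j=\mathrm{span}\{b,\dots,A^{j-1}b\}$. The MR residual $r_j\in b+A\mathcal K_j$ is orthogonal to $A\mathcal K_j$, and
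$$\|r_j\|=\min\{\|\varphi(A)b\|:\ \varphi\in\mathcal P_j,\ \varphi(0)=1\}.$$

If $r_k\ne0$, then $\dim\mathcal K_{k+1}=k+1$. The orthonormal Arnoldi vectors are $v_{j+1}=\psi_j(A)b$, with $\deg\psi_j=j\le k$. Expanding $\varphi$ in the $\psi_i$ gives
$$\|r_j\|^{-2}=\sum_{i=0}^j|\psi_i(0)|^2. \tag{2.1}$$

Let $\overline H_j=(v_i^*Av_l)$ be the $(j+1)\times j$ Arnoldi matrix, and let $H_j$ consist of its first $j$ rows. The Ritz singular values $\alpha_i^{(j)}$ and the Ritz adjacent singular values $\beta_i^{(j)}$ are the singular values of $H_j$ and $\overline H_j$, in decreasing order. Put $s_j=\|r_j\|/\|r_{j-1}\|$ and $c_j=(1-s_j^2)^{1/2}$. By [13, theorems 3 and 7 and (4.1)], whose proofs carry over to complex matrices,
$$s_j=h_{j+1,j}\frac{\prod_i\beta_i^{(j-1)}}{\prod_i\beta_i^{(j)}},\qquad c_j=\prod_i\frac{\alpha_i^{(j)}}{\beta_i^{(j)}},\qquad \|r_j^{\rm OR}\|=\frac{\|r_j\|}{c_j}\quad\text{if }c_j\neq0. \tag{2.2}$$
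Thus prescribing the MR norms also prescribes the OR norms. By interlacing, the smallest Ritz singular value satisfies $c_j\sigma_n\le\alpha_j^{(j)}\le c_j\sigma_1$.

Let $\Lambda=(\lambda_1,\dots,\lambda_n)$ be a list of nonzero complex numbers. A *curve of length* $k\le n-1$ is a sequence $1=f_0\ge\dots\ge f_k>0$. It is *complete* if $k=n-1$, and then we set $f_j=0$ for $j\ge n$. A pair $(A,b)$ *realizes* $(\Lambda,f)$ if $A$ has the eigenvalues $\Lambda$, with multiplicities, and $\|r_j\|=f_j$ for $0\le j\le k$.

We use the notation
$$q(z)=\prod_{i=1}^n\Big(1-\frac z{\lambda_i}\Big),\qquad \rho=\max_i|\lambda_i|,\qquad \xi=\max_i|\lambda_i|^{-1},\qquad S_p=\sum_{i=1}^n\lambda_i^{-p},$$
and define
$$\tau(d)=\sup_{p\ge1}\Big(\frac{|S_p|}{d}\Big)^{1/p},\qquad 1\le d\le n.$$
The series $\log q(z)=-\sum_{p\ge1}S_pz^p/p$ has radius of convergence $1/\xi$, so $\limsup|S_p|^{1/p}=\xi$. From this and the definition,
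$$\xi\le\tau(d)\le\frac nd\,\xi,\qquad \tau(d)\le\frac{d'}d\,\tau(d')\quad\text{for }d\le d'. \tag{2.3}$$

## 3. Basic theory

### 3.1. Stagnation and the smallest singular value

We begin with a necessary condition. By (2.2), its hypothesis says that the smallest Ritz singular value vanishes at $n-d$ steps.

**Lemma 1.** Let $A$ have the eigenvalues $\Lambda$. If $\|r_j\|=\|r_{j-1}\|>0$ for $n-d$ indices $j$, then $|S_p|\le pd\,\sigma_n^{-p}$ for all $p\ge1$. Consequently $\tau(d)\le3^{1/3}\sigma_n^{-1}$.

*Proof.* For such an index, $r_j=r_{j-1}\in\mathcal K_j$, so $v_{j+1}\perp r_j$. The space $\mathcal K_{j+1}$ is the orthogonal sum of $A\mathcal K_j$ and $\mathrm{span}\{r_j\}$. Hence $A^{-1}v_{j+1}\in\mathcal K_j$.

Let $\Pi$ be the orthogonal projector onto the span of these $n-d$ vectors $v_{j+1}$, and let $Z=A^{-1}\Pi$. In an orthonormal basis extending the Arnoldi vectors, $Z$ is strictly upper triangular. Therefore
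$$S_p=\mathrm{tr}(A^{-p}-Z^p)=\sum_{i=0}^{p-1}\mathrm{tr}\big(A^{-i-1}(I-\Pi)Z^{p-1-i}\big).$$
Each matrix in the sum has rank at most $d$ and norm at most $\sigma_n^{-p}$. Finally, $p^{1/p}\le3^{1/3}$. □

### 3.2. Matrices defined by a norm

We shall obtain our matrices as multiplication by $z$ in a quotient space, in the spirit of the model operators of Sarason [14].

Let $0<m<1/\xi$ and $M>\rho$. Let $\Gamma$ be the positively oriented boundary of the annulus $m<|z|<M$, and let $\mathcal L$ be the space of Laurent polynomials. For $F\in\mathcal L$, let $\|F\|_r^2$ be the mean of $|F|^2$ on $|z|=r$, and put $\|F\|_\Gamma^2=\|F\|_m^2+\|F\|_M^2$.

**Lemma 2.** Let $\nu$ be a norm on $\mathcal L$ that comes from an inner product, dominates a positive multiple of $\|\cdot\|_\Gamma$, and satisfies $m\nu(F)\le\nu(zF)\le M\nu(F)$. Then there is a pair $(A,b)$ such that $A$ has the eigenvalues $\Lambda$, its singular values lie in $[m,M]$, and
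$$\|F(A)b\|=\inf_{G\in\mathcal L}\nu(F+qG)\qquad\text{for all }F\in\mathcal L. \tag{3.1}$$

*Proof.* Since $q(0)\neq0$, the classes of $1,\dots,z^{n-1}$ form a basis of $\mathcal L/q\mathcal L$. In this basis, multiplication by $z$ is the companion matrix with eigenvalues $\Lambda$.

The infimum in (3.1) is a distance to a subspace, so it comes from a semidefinite inner product on the quotient. Suppose that it vanishes. By Cauchy's formula, a sequence $F+qG_l$ then tends to zero locally uniformly in the annulus. Hence $F$ vanishes at each $\lambda_i$ at least to the same order as $q$, and $F\in q\mathcal L$. The inner product is therefore definite.

Because $zq\mathcal L=q\mathcal L$, the bounds for multiplication by $z$ pass to the quotient. We take for $A$ and $b$ this operator and the class of $1$, written in an orthonormal basis. □

### 3.3. Correction of the residual norms

Matalon and Spillane [12] showed that a change of inner product can produce any curve with the same termination index. We need a bound for this change.

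**Lemma 3.** Let $f$ be a curve of length $k$. Suppose that the residuals of $(A,b)$ satisfy $K^{-1}f_j\le\|r_j\|\le Kf_j$ for $0\le j\le k$. Then there is a matrix $X$ with $\kappa(X)\le16(1+K^2)^2$ such that $(XAX^{-1},Xb)$ has the residual norms $f_0,\dots,f_k$.

*Proof.* For a nonnegative row vector $y=(y_0,\dots,y_k)$, put $[y]_j=\sum_{i\le j}y_i^2$. We first prove a special case of a result of Lance [11]: if $u,y\ge0$ and $[y]_j\le\theta^2[u]_j$ for all $j$, then $uT=y$ for an upper triangular $T$ with $\|T\|\le\theta$.

The hypothesis allows us to choose, successively for $j=0,\dots,k$, numbers $w_{ij}\ge0$, $i\le j$, with
$$\sum_iw_{ij}=y_j^2,\qquad \sum_jw_{ij}\le\theta^2u_i^2.$$
Put $T_{ij}=w_{ij}/(u_iy_j)$ if $w_{ij}>0$, and $T_{ij}=0$ otherwise. Then $uT=y$. For any row vector $x$, the Cauchy–Schwarz inequality gives $|(xT)_j|^2\le\sum_{i:\,w_{ij}>0}w_{ij}|x_i|^2/u_i^2$. Summing over $j$ proves $\|T\|\le\theta$.

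Now choose the phases of the Arnoldi vectors so that $t_j=\psi_j(0)\ge0$. Define $t'\ge0$ by $[t']_j=f_j^{-2}$, and put $u=t+t'$. By (2.1), both $[t]_j$ and $[t']_j$ are at most $\theta^2[u]_j$, where $\theta^2=K^2/(1+K^2)$. Hence $t'=uT$ and $t=uT'$, with $T,T'$ upper triangular of norm at most $\theta$.

The upper triangular matrix $R=(I-T)^{-1}(I-T')$ satisfies
$$tR=t',\qquad \|R^{\pm1}\|\le\frac{1+\theta}{1-\theta}\le4(1+K^2).$$
Let $X$ act as $R^{-1}$ on $\mathcal K_{k+1}$, in the Arnoldi basis, and as the identity on the orthogonal complement. Then $\sum_i\psi_iR_{ij}$, $0\le j\le k$, are Arnoldi polynomials of $(XAX^{-1},Xb)$. Their values at $0$ are the $t_j'$, and (2.1) gives the result. □

### 3.4. Balanced partitions

The next lemma balances all power sums at once. Its proof uses the rounding method of Beck and Fiala [2].

**Lemma 4.** Let $x_1,\dots,x_l$ be complex numbers of modulus at most $x$, and let $l=l_1+\dots+l_N$ with positive integers $l_a$. There is a partition of $\{1,\dots,l\}$ into sets $I_a$ of size $l_a$ such that
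$$\Big|\sum_{i\in I_a}x_i^p-\frac{l_a}l\sum_{i=1}^lx_i^p\Big|\le12p\,x^p\qquad\text{for all }a\text{ and all }p\ge1.$$

*Proof.* We first split a set $I$ into two nonempty parts $I',I''$ of given sizes. Start with the weights $y_i=|I'|/|I|$, $i\in I$.

Suppose that $s\ge2$ weights lie in $(0,1)$. Keeping $\sum y_i$ fixed, together with $\sum y_ix_i^p$ for $1\le p\le(s-2)/2$, imposes at most $s-1$ real linear conditions on them. So we can move these weights along a line until one of them reaches $0$ or $1$. We repeat this step. Since $\sum y_i$ is an integer, $s=1$ cannot occur, and we end with the indicator of a set $I'$ of the required size.

The $p$th sum is unchanged as long as $s\ge2p+2$. Its total change is therefore at most $(2p+1)x^p\le3px^p$. Thus the mean of $x_i^p$ over $I'$ differs from its mean over $I$ by at most $3px^p/|I'|$, and likewise for $I''$.

Next, form a binary tree with leaves of sizes $l_a$ by repeatedly merging two smallest nodes. When a node is merged, all the nodes not involved are at least as large as it is. Hence its grandparent, if there is one, has at least twice its size. The reciprocals of the sizes on the path from leaf $a$ to the root thus have sum at most $4/l_a$.

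Split $\{1,\dots,l\}$ along this tree. The mean over $I_a$ then differs from the overall mean by at most $12px^p/l_a$. □

### 3.5. A sufficient condition

We divide a curve $f$ of length $k$ into blocks. Put $k_0=0$, and let $k_a$ be the first index $j\le k$ with $f_j\le f_{k_{a-1}}/4$. When there is no such index, put $k_a=k+1$ and $N=a$, and stop. Write $n_a=k_a-k_{a-1}$ for $1\le a\le N$, and $\delta_a=f_{k_a}$ for $0\le a<N$. Then
$$\delta_a\le\delta_{a-1}/4,\qquad \delta_a/4<f_j\le\delta_a\quad\text{for }k_a\le j<k_{a+1}. \tag{3.2}$$

**Lemma 5.** Let $0<m<1/\xi$ and $M>\rho$. Let $w_1,\dots,w_N$ and $Q$ be polynomials of degrees $n_1,\dots,n_N$ and $n$, all equal to $1$ at the origin. Put $W_0=1$ and $W_a=w_1\cdots w_a$. Suppose that $W_N$ divides $Q$ and that, on $\Gamma$,
$$|w_a|\ge\frac12\quad(1\le a\le N),\qquad \Big|\frac Qq\Big|\le2,\qquad \Big|\frac{W_a}{W_l}\Big(\frac Qq-1\Big)\Big|\le\frac{f_k}N\quad(1\le l\le a<N). \tag{3.3}$$
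Then $(\Lambda,f)$ is realized with singular values in $[m/C_0,\,C_0M]$, where $C_0=40000$.

*Proof.* Define
$$\nu(F)^2=\inf\Big\{\sum_{a=0}^{N-1}\delta_a^2\|F_a\|_\Gamma^2:\ F=\sum_{a=0}^{N-1}W_aF_a,\ F_a\in\mathcal L\Big\}.$$
This is a quotient of an inner product norm. It dominates a multiple of $\|\cdot\|_\Gamma$ because the $W_a$ are bounded on $\Gamma$. It inherits from $\|\cdot\|_\Gamma$ the bounds for multiplication by $z$. Let $(A,b)$ be given by lemma 2, and fix $j$ and $l$ with $k_l\le j<k_{l+1}$.

The polynomial $W_l$ is admissible at step $j$. Hence
$$\|r_j\|\le\nu(W_l)\le\sqrt2\,\delta_l\le6f_j.$$

For a lower bound, put
$$g=\frac Q{qW_{l+1}},\qquad \ell(F)=-\frac1{2\pi\mathrm i}\oint_\Gamma F(z)g(z)\frac{dz}z.$$
Since $qg$ is a polynomial, $\ell$ vanishes on $q\mathcal L$, and all poles of $g$ lie in the annulus. Let $\varphi\in\mathcal P_j$ with $\varphi(0)=1$. Then $\varphi g=O(1/z)$ at infinity, so the outer circle contributes nothing to $\ell(\varphi)$. The inner circle contributes $\varphi(0)g(0)=1$. Thus
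$$\ell(\varphi+qG)=1\qquad\text{for all }G\in\mathcal L. \tag{3.4}$$

For $a\le l$, we have $|W_ag|\le4\cdot2^{l-a}$ on $\Gamma$. For $l<a<N$, the function $W_ag$ differs on $\Gamma$ by at most $f_k/N$ from the polynomial $W_a/W_{l+1}$, which contributes nothing to $\ell(W_aF_a)$. By the Cauchy–Schwarz inequality and (3.2),
$$|\ell(F)|^2\le2\Big(\sum_{a\le l}\frac{16\cdot4^{l-a}}{\delta_a^2}+\sum_{a>l}\frac{f_k^2}{N^2\delta_a^2}\Big)\nu(F)^2\le\frac2{\delta_l^2}\Big(\frac{64}3+1\Big)\nu(F)^2\le\frac{49}{\delta_l^2}\,\nu(F)^2.$$
Together with (3.1) and (3.4), this gives $\|r_j\|\ge\delta_l/7\ge f_j/7$. Lemma 3 with $K=7$ completes the proof. □

## 4. The optimal condition number

We first treat complete curves. The parameter $L$ bounds the number of steps needed to halve the residual. For $L=n$ it imposes no restriction.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every $\Lambda$ and every integer $L$ with $1\le L\le n$.

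1. For every complete curve with $f_{j+L}\le f_j/2$ for all $j$, some pair realizing $(\Lambda,f)$ satisfies
$$\sigma_1\le C\rho,\qquad \sigma_n^{-1}\le C\,\tau(n/L).$$
2. For the complete curve $f_j=2^{-\lfloor j/L\rfloor}$, $j<n$, every pair realizing $(\Lambda,f)$ satisfies
$$\sigma_1\ge\rho,\qquad \sigma_n^{-1}\ge\tfrac13\,\tau(n/L).$$

In particular, the least bound on $\kappa(A)$ under which all complete curves are possible with the eigenvalues $\Lambda$ is, up to absolute constants,
$$\max_i|\lambda_i|\ \sup_{p\ge1}\Big|\sum_{i=1}^n\lambda_i^{-p}\Big|^{1/p}.$$

*Proof.* 1. Put $\tau=\tau(n/L)$. The block sizes of $f$ satisfy $n_a\le2L$ and $\sum n_a=n$. Apply lemma 4 to the numbers $1/\lambda_i$ with these sizes. By (2.3),
$$\Big|\sum_{i\in I_a}\lambda_i^{-p}\Big|\le\frac{2L}n|S_p|+12p\,\xi^p\le14p\,\tau^p.$$
Take
$$w_a=\prod_{i\in I_a}\Big(1-\frac z{\lambda_i}\Big),\qquad Q=q,\qquad m=\frac1{22\tau},\qquad M=2\rho.$$
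On $|z|=m$ we have $|\log w_a|\le14\sum_{p\ge1}22^{-p}=2/3<\log2$. On $|z|=M$, every linear factor of $w_a$ has modulus at least $1$. So (3.3) holds and lemma 5 applies.

2. The bound $\sigma_1\ge\rho$ always holds. The curve stagnates at $n-d$ steps, where $d=\lceil n/L\rceil\le2n/L$. By (2.3) and lemma 1,
$$\tau(n/L)\le2\tau(d)\le2\cdot3^{1/3}\sigma_n^{-1}\le3\sigma_n^{-1}.\qquad\square$$

When the last steps are left free, long plateaus can be obtained with a much smaller condition number. We replace $q$ by a polynomial $Q$ that is close to it on $\Gamma$ but whose large power sums come from a few zeros. These zeros are then assigned to the free steps.

**Theorem 2.** There is an absolute constant $C$ such that the following holds for every $\Lambda$ and $0\le k\le n-1$.

1. For every curve of length $k$ with $f_k\ge2^{k-n}$, some pair realizing $(\Lambda,f)$ satisfies
$$\sigma_1\le C\rho,\qquad \sigma_n^{-1}\le C\,\tau(n-k).$$
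2. For the curve $f_0=\dots=f_k=1$, every pair realizing $(\Lambda,f)$ satisfies
$$\sigma_1\ge\rho,\qquad \sigma_n^{-1}\ge\tfrac12\,\tau(n-k).$$

*Proof.* Part 2 follows from lemma 1. For part 1, we scale so that $\rho=1$, and put $d=n-k$ and $\tau=\tau(d)\ge1$.

If $d<8$, we extend $f$ to a complete curve and use theorem 1 with $L=n$, noting that $\tau(1)\le7\tau$. So let $d\ge8$ and $J=\lceil d/4\rceil$. Then $J\le d/2$ and $d-J-1\ge d/2$.

*The polynomial $Q$.* The series for $\log q$ gives
$$2^{-d}\le|q(z)|\le2^d\qquad\text{for }|z|\le1/(2\tau). \tag{4.1}$$
With $D=\prod|\lambda_i|^{-1}$, we also have $|q|\le2^nD$ on $|z|=1$, and $|q|\ge(|z|-1)^nD$ for $|z|>1$. Put
$$\gamma=2\min\{2^d(2\tau)^J,\ 2^nD\},\qquad Q=q+\gamma z^J.$$
For $R=1/(2\tau)$ or for $R=1$, we then have $|q|\le\frac12|\gamma z^J|$ on $|z|=R$. By Rouché's theorem, $Q$ has $J$ zeros $\eta$ in $|z|<R$ and $n-J$ zeros $\theta$ in $|z|>R$. For $|z|\ge16$,
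$$\Big|\frac Qq-1\Big|\le2\Big(\frac{2|z|^{1/2}}{|z|-1}\Big)^n\le2\Big(\frac8{15}\Big)^n<1. \tag{4.2}$$
Hence $1/(2\tau)<|\theta|<16$.

Write $Q=uv$, where $u=\prod(1-z/\theta)$ and $v=\prod(1-z/\eta)$. Then
$$1+\frac q{\gamma z^J}=\frac{(-1)^J}{\gamma\prod\eta}\ \prod_\theta\Big(1-\frac z\theta\Big)\prod_\eta\Big(1-\frac\eta z\Big).$$
On $|z|=R$, the principal logarithm of the left side has modulus at most $\log2$. Its Fourier coefficients of index $p\ge1$, and the mean of its real part, give
$$\Big|\sum_\theta\theta^{-p}\Big|\le pR^{-p}\le p(2\tau)^p,\qquad \gamma\prod|\eta|\le2. \tag{4.3}$$

*The factors $w_a$.* Apply lemma 4 to the $n-J$ numbers $1/\theta$, with the sizes $n_1,\dots,n_N$ and $d-J-1$. This gives a factorization $u=w_1\cdots w_Nw_*$. By (4.3), the $p$th power sum of the reciprocal zeros of each factor has modulus at most $13p(2\tau)^p$.

Take $m=2^{-21}/\tau$ and $M=2^{13}$. From $4^{1-N}\ge\delta_{N-1}\ge2^{-d}$ we get $N-1\le d/2$. Hence $4^{-d}\le f_k/N$, and it suffices to verify (3.3) with $4^{-d}$ as the last bound.

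*The inner circle.* On $|z|=m$ we have $|\log w_a|\le13\sum_{p\ge1}2^{-20p}<\log2$. So $1/2\le|w_a|\le2$ and $|W_a/W_l|\le2^{d/2}$. By (4.1),
$$|Q/q-1|\le2^{2d+1}2^{-20J}\le2^{1-3d}.$$
These bounds imply (3.3) on this circle.

*The outer circle.* On $|z|=M$ we have $|1-z/\theta|\ge2^8$. So $|w_a|\ge1$, $|w_*|\ge2^{4d}$ and $|W_a/W_l|\le|u/w_*|$. By (4.2), $|Q/q|\le2$. Since $|v|\ge(M-1)^J/\prod|\eta|$, (4.3) gives $\gamma M^J/|v|\le2^{J+1}$. Therefore
$$\Big|\frac{W_a}{W_l}\Big(\frac Qq-1\Big)\Big|\le\Big|\frac Qq\Big|\,\frac{\gamma M^J}{|v|\,|w_*|}\le2^{2+d/2-4d}\le4^{-d}.$$
Lemma 5 completes the proof. □

**Example 1.** Let $l$ divide $n$, and let $\Lambda$ consist of the $l$th roots of unity, each repeated $n/l$ times. Then $S_p=n$ if $l$ divides $p$, and $S_p=0$ otherwise. Hence $\tau(d)=(n/d)^{1/l}$. The condition numbers that are necessary and sufficient have the following orders.

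| Eigenvalues | All complete curves | All curves of length $k$ with $f_k\ge2^{k-n}$ |
|---|---|---|
| all equal to $1$ | $n$ | $n/(n-k)$ |
| $\pm1$, equally often | $\sqrt n$ | $\sqrt{n/(n-k)}$ |
| $n$th roots of unity | $1$ | $1$ |

**Remarks.**

1. Some lower bound on $f_k$ is needed in theorem 2. Let all $\lambda_i=1$, let $f_0=\dots=f_{k-1}=1$, and let $f_k\to0$. Suppose that these curves are realized with singular values in a fixed interval $[m,M]$, and pass to a limit pair. It satisfies $b\perp A^jb$ for $1\le j<k$. By the determinant formula [13, theorem 1], the vectors $b,\dots,A^kb$ are dependent. So $\mathcal K_k$ is invariant, of dimension $k$, and lemma 1 applied to the restriction gives $1/m\ge k$. On the other hand, $\tau(n-k)=2$ for $k=n/2$.

2. The constants produced by the proofs are large, and we have not tried to reduce them. The theorems are sharp for each spectrum and for the worst curve in each class. They do not give the least condition number for each individual curve.

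## 5. Prescribed Ritz singular values

We now prescribe the Arnoldi matrix $\overline H_k$ itself. This fixes the Ritz values, the Ritz singular values, the Ritz adjacent singular values, and the relative MR and OR residual norms of the first $k$ steps.

Let $B$ be an upper Hessenberg matrix of order $k+1\le n$ with positive subdiagonal. Let $\psi_j\in\mathcal P_j$ be defined by $\psi_j(B)e_1=e_{j+1}$, and put
$$\Psi_r=\max_{|z|=r}\Big(\sum_{j=0}^k|\psi_j(z)|^2\Big)^{1/2}.$$

**Lemma 6.** Suppose that the $|\lambda_i|$ and the singular values of $B$ lie in $(m,M)$, with $m>0$. Let $P\in\mathcal P_{n-k-1}$ be such that $P(B)$ is nonsingular, and suppose that
$$\Psi_{|z|}\,\Big|\frac{P(z)}{q(z)}\Big|\,\|z(zI-B)^{-1}\|\,\|q(B)P(B)^{-1}\|\le\Theta\qquad\text{for }z\in\Gamma. \tag{5.1}$$
Then there is a pair $(A,b)$, with $\|b\|=1$, such that $A$ has the eigenvalues $\Lambda$, its singular values lie in $[m/(1+2\Theta),\,(1+2\Theta)M]$, and $\overline H_k$ consists of the first $k$ columns of $B$.

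*Proof.* Let $(A_0,b_0)$ be given by lemma 2 for the norm
$$\nu(F)^2=\|F(B)e_1\|^2+\Theta\,\frac{\|F\|_m^2}{\Psi_m^2}+\Theta\,\frac{\|F\|_M^2}{\Psi_M^2}.$$
Let $\varphi\in\mathcal P_k$. Expanding it in the $\psi_j$ gives $\|\varphi\|_r\le\Psi_r\|\varphi(B)e_1\|$. Hence
$$\nu(\varphi)\le(1+2\Theta)^{1/2}\|\varphi(B)e_1\|.$$

For the reverse estimate, put
$$Y(F)=\frac1{2\pi\mathrm i}\oint_\Gamma F(z)\frac{P(z)}{q(z)}(zI-B)^{-1}q(B)P(B)^{-1}e_1\,dz.$$
Cauchy's formula gives $Y(qG)=(qG)(B)e_1$ for $G\in\mathcal L$. Moreover $Y(\varphi)=0$, since the integrand is then analytic in $|z|\le m$ and in $|z|\ge M$, and is $O(z^{-2})$ at infinity. Thus, for $F=\varphi+qG$,
$$\|\varphi(B)e_1\|=\|F(B)e_1-Y(F)\|\le\|F(B)e_1\|+\Theta\frac{\|F\|_m}{\Psi_m}+\Theta\frac{\|F\|_M}{\Psi_M}\le(1+2\Theta)^{1/2}\nu(F).$$

By (3.1), the map $\varphi(A_0)b_0\mapsto\varphi(B)e_1$, $\varphi\in\mathcal P_k$, and its inverse both have norm at most $(1+2\Theta)^{1/2}$. Embed $\mathbb C^{k+1}$ in $\mathbb C^n$, and extend this map by an isometry between the orthogonal complements. We obtain a matrix $X$ with $\kappa(X)\le1+2\Theta$.

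The pair $A=XA_0X^{-1}$, $b=Xb_0$ satisfies $\varphi(A)b=\varphi(B)e_1$ for all $\varphi\in\mathcal P_k$. Hence $b=e_1$ and $Ae_j=Be_j$ for $j\le k$. □

**Theorem 3.** Let $0<\mu\le1$, let $1\le k\le n-2$, and suppose that $\mu\le|\lambda_i|\le1$ for all $i$. Let $\overline H$ be a $(k+1)\times k$ upper Hessenberg matrix with singular values in $[\mu,1]$, and with positive subdiagonal entries whose product is at least $\mu^n$.

1. There is a pair $(A,b)$ with eigenvalues $\Lambda$ and $\overline H_k=\overline H$ such that
$$\kappa(A)\le25\,(16/\mu^3)^{6n/(n-k)}.$$
2. For some such $\Lambda$ and $\overline H$, every pair with eigenvalues $\Lambda$ and $\overline H_k=\overline H$ has $\kappa(A)\ge\mu^{-n/(n-k)}$.

*Proof.* 1. Append to $\overline H$ a unit column orthogonal to its range. The resulting matrix $B$ has singular values in $[\mu,1]$. Put
$$E=16/\mu^3,\qquad d=\lfloor(n-k)/2\rfloor\ge(n-k)/3,\qquad P=z^d,\qquad M=1/m=E^{n/d}.$$
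Then $m\le\mu/2$ and $M\ge2$.

Let $B_j$ be the leading block of $B$ of order $j$. We have $\psi_j(z)=\det(zI-B_j)/(h_{21}\cdots h_{j+1,j})$, and each subdiagonal entry is at most $1$. So $|\psi_j(z)|\le(1+|z|)^k\mu^{-n}$, and
$$\Psi_m\le(4/\mu)^n,\qquad \Psi_M\le(4/\mu)^nM^k.$$
We also have $\|q(B)B^{-d}\|\le(2/\mu^2)^n$, and $\|z(zI-B)^{-1}\|\le2$ on $\Gamma$. Finally, $|q|\ge2^{-n}$ on the inner circle and $|q|\ge(M/2)^n$ on the outer circle.

The left side of (5.1) is therefore at most $2E^nm^d=2$ on the inner circle, and at most $2E^nM^{k+d-n}\le2$ on the outer circle. Lemma 6 with $\Theta=2$ gives $\kappa(A)\le25M^2$.

2. Take $\overline H=[e_2,\dots,e_{k+1}]$ and all $\lambda_i=\mu$. Then $A$ is isometric on $\mathcal K_k$, so $\sigma_1\ge\dots\ge\sigma_k\ge1$. Hence $\mu^n=|\det A|\ge\sigma_n^{n-k}$. □

**Example 2.** The cyclic shift of [13, example 1] has $\overline H_k=[e_2,\dots,e_{k+1}]$. Its smallest Ritz singular value vanishes until the last step, and its eigenvalues surround the origin. By theorem 3 with $\mu=1$, exactly the same Arnoldi matrices arise for $k\le(1-\varepsilon)n$ and $n\geq 2/\varepsilon$ from a matrix whose only eigenvalue is $1$, with a condition number bounded in terms of $\varepsilon$ alone.

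## 6. The step at which the eigenvalues begin to matter

If we allow a larger norm, the constant factor lost in $\sigma_n$ can be removed asymptotically. For $0<r<\min_i|\lambda_i|$, define
$$k^*(r)=\min_{|z|=r}\ \sum_{i=1}^n\frac{|\lambda_i|^2-r^2}{|\lambda_i-z|^2}.$$
The first part of the next theorem involves neither eigenvectors nor the field of values. Different bounds obtained from the function theory of the resolvent are given in [10].

**Theorem 4.** Let $0<\varepsilon<1$ and $\sigma>0$.

1. If $A$ has the eigenvalues $\Lambda$ and $\sigma_n\ge\sigma$, then for every $b$ and every $k$,
$$\|r_k\|\le\frac2\varepsilon\exp\Big(-\frac{\varepsilon^2}{16}\big(k-k^*((1-\varepsilon)\sigma)\big)\Big)\|b\|.$$
2. There is an $n_0$, depending only on $\varepsilon$, with the following property. Suppose that $n\ge n_0$, that $\sigma<|\lambda_i|\le1$ for all $i$, and that $k\le k^*(\sigma)-\varepsilon n$. Then, for every curve of length $k$ with $f_k\ge\exp(-\varepsilon^4n/3600)$, some pair realizing $(\Lambda,f)$ satisfies
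$$\sigma_n\ge(1-\varepsilon)\sigma,\qquad \sigma_1\le2(8/\sigma)^{2/\varepsilon}.$$

*Proof.* 1. We may assume that $\|b\|=1$ and $r_k=\varphi(A)b\ne0$, where $\varphi\in\mathcal P_k$. Put
$$g(z)=\frac{r_k^*(I-zA^{-1})^{-1}b}{\|r_k\|^2}.$$
Since $r_k\perp A\mathcal K_k$, we have $g(0)=1$, and $g=O(z^{-k-1})$ at infinity. Thus $g=P/q$ with $\deg P\le n-k-1$.

The vector $(\varphi(z)I-\varphi(A))A(A-zI)^{-1}b$ lies in $A\mathcal K_k$. Hence
$$\varphi(z)g(z)=\frac{r_k^*(I-zA^{-1})^{-1}r_k}{\|r_k\|^2}.$$
For $|z|<\sigma$ we have $\|zA^{-1}\|<1$, so the right side has positive real part. Thus $P$ has no zeros in this disc.

On $|z|\le R=(1-\varepsilon/2)\sigma$, we have
$$\log|g|\le D:=\log\frac2{\varepsilon\|r_k\|}.$$
By Carathéodory's inequality, the $p$th Taylor coefficient of $\log g$ has modulus at most $2DR^{-p}$. Let $|z|=(1-\varepsilon)\sigma$. Then $1-|z|/R\ge\varepsilon/2$, so $|zg'/g|\le8D/\varepsilon^2$.

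Summing over the zeros $y$ of $P$ gives
$$\deg P-2\,\mathrm{Re}\frac{zP'}P=\sum_y\frac{|y|^2-|z|^2}{|y-z|^2}\ge0.$$
Subtracting this from the same identity for $q$, we obtain
$$\sum_i\frac{|\lambda_i|^2-|z|^2}{|\lambda_i-z|^2}\ge n-\deg P+2\,\mathrm{Re}\frac{zg'}g\ge k-\frac{16D}{\varepsilon^2}.$$
Taking the minimum over $z$ proves part 1.

2. We apply lemma 6. Put
$$r=(1-\varepsilon/2)\sigma,\qquad m=(1-3\varepsilon/4)\sigma,\qquad M=(8/\sigma)^{2/\varepsilon}.$$

*The matrix $B$.* Let $s_j=f_j/f_{j-1}$ and $c_j=(1-s_j^2)^{1/2}$. A product of $k$ plane rotations gives a unitary upper Hessenberg matrix $U$ with subdiagonal $s_1,\dots,s_k$. Take $B=rU$. By (2.2), a pair with $\|b\|=1$ whose Arnoldi matrix consists of the first $k$ columns of $B$ has the residual norms $f_j$.

The Arnoldi polynomials $\chi_j(z)=\psi_j(rz)$ of $U$ satisfy the Szegő recurrence [7]
$$s_j\chi_j(z)=z\chi_{j-1}(z)+\gamma_jz^{j-1}\overline{\chi_{j-1}(1/\bar z)},\qquad |\gamma_j|=c_j.$$
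Since $c_i^2\le2\log(1/s_i)$, we have $\sum c_i\le(2n\log(1/f_k))^{1/2}$. On the unit circle, therefore,
$$|\chi_j|\le\prod_{i\le j}\frac{1+c_i}{s_i}\le e^{\varepsilon^2n/30}.$$
The maximum principle gives
$$\Psi_m\le\sqrt n\,e^{\varepsilon^2n/30},\qquad \Psi_M\le\sqrt n\,e^{\varepsilon^2n/30}(M/r)^k. \tag{6.1}$$

*The polynomial $P$.* Let $l=\lfloor n-k^*(\sigma)\rfloor+1$. On the unit circle, the function
$$\omega(\zeta)=\sum_i\frac{|\lambda_i|^2-\sigma^2}{|\lambda_i-\sigma\zeta|^2}-(n-l)=l+2\,\mathrm{Re}\sum_{p\ge1}S_p\sigma^p\zeta^p$$
is positive. Cut the circle into $l$ arcs of mass $1$ for the measure $\omega\,|d\zeta|/2\pi$, and choose a point $\zeta_j$ in each. On an arc, $\zeta^{-p}$ varies by at most $p$ times the length of the arc. Hence
$$\Big|\sum_j\zeta_j^{-p}-\sigma^pS_p\Big|\le2\pi p.$$
For $P_1=\prod_j(1-z/(\sigma\zeta_j))$, it follows that
$$|\log(P_1/q)|\le4\pi/\varepsilon\qquad\text{on }|z|\le r. \tag{6.2}$$

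Take $P=z^dP_1$ with $d=\lceil\varepsilon n/4\rceil$. If $\varepsilon n\ge8$, then $k+l+d\le n-\varepsilon n/2$, so $P\in\mathcal P_{n-k-1}$. As $B$ is normal with eigenvalues of modulus $r$, (6.2) gives $\|q(B)P(B)^{-1}\|\le e^{4\pi/\varepsilon}r^{-d}$.

*The estimate (5.1).* On $|z|=m$ we have $\|z(zI-B)^{-1}\|\le4/\varepsilon$ and $(m/r)^d\le e^{-\varepsilon^2n/16}$. By (6.1) and (6.2), the left side of (5.1) is at most
$$\frac4\varepsilon\,e^{8\pi/\varepsilon}\sqrt n\,e^{\varepsilon^2n/30-\varepsilon^2n/16}.$$
On $|z|=M$ we have $|P_1|\le(2M/\sigma)^l$, $M/r\le2M/\sigma$ and $|q|\ge(M/2)^n$. There the left side is at most
$$2e^{4\pi/\varepsilon}\sqrt n\,e^{\varepsilon^2n/30}\Big(\frac{2M}\sigma\Big)^{n-\varepsilon n/2}\Big(\frac2M\Big)^n\le2e^{4\pi/\varepsilon}\sqrt n\,e^{\varepsilon^2n/30}\,2^{-n}.$$

Both bounds tend to zero as $n\to\infty$. So for $n\ge n_0(\varepsilon)$ we may take $\Theta=\varepsilon/8$. Since $m/(1+\varepsilon/4)\ge(1-\varepsilon)\sigma$, lemma 6 gives the result. □

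The two parts match in the limit.

**Corollary 1.** Let $\Lambda_n$ be lists of $n$ numbers in a fixed annulus $\mu\le|\lambda|\le1$, whose normalized counting measures converge weakly to $\eta$. For $0<\sigma<\mu$, put
$$t^*(\sigma)=\min_{|z|=\sigma}\int\frac{|\lambda|^2-\sigma^2}{|\lambda-z|^2}\,d\eta(\lambda).$$
Let $0<t<1$ and $k=\lfloor tn\rfloor$. There are constants $c,C>0$, independent of $n$, such that the following holds for all large $n$.

1. If $t<t^*(\sigma)$, every curve of length $k$ with $f_k\ge e^{-cn}$ is realized with the eigenvalues $\Lambda_n$ and with singular values in $[\sigma,C]$.
2. If $t>t^*(\sigma)$, every pair with eigenvalues $\Lambda_n$ and $\sigma_n\ge\sigma$ satisfies $\|r_k\|\le e^{-cn}\|b\|$.

*Proof.* The kernel is uniformly continuous for $\lambda$ in the annulus and $z$ in a closed disc of radius less than $\mu$. Hence $t^*$ is continuous, and $k^*(r)/n\to t^*(r)$ for each $r<\mu$.

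For part 1, choose $\varepsilon$ so small that $\sigma'=\sigma/(1-\varepsilon)<\mu$ and $t+2\varepsilon<t^*(\sigma')$. Then apply part 2 of theorem 4 with $\sigma'$. For part 2, choose $\varepsilon$ with $t>t^*((1-\varepsilon)\sigma)$, and apply part 1 of theorem 4. □

**Example 3.** If all eigenvalues equal $1$, then $t^*(\sigma)=(1-\sigma)/(1+\sigma)$. For large matrices with this spectrum and $\|A^{-1}\|\le2$, the threshold is $n/3$. Up to any fixed fraction of the steps below one third, the MR method can follow any curve above an exponentially small level, including exact stagnation, while $\|A\|$ stays bounded. At any fixed fraction above one third, its relative residual is exponentially small.
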